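\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A short proof of the trace reconstruction bound\\ for spider graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of reconstructing a spider with $n$ labeled nodes and legs of length $d$ from traces, when each node is deleted with a fixed probability $q\in(0,1)$. A theorem of Sun and Yue states that $\exp\big(\mathcal{O}\big((nq^d/d)^{1/3}(\log n)^{2/3}\big)\big)$ traces suffice when $d\le\log_{1/q}(n)$. We give a short, self-contained proof in which one inequality for polynomials in one variable is applied twice, first along a leg and then across the legs. The proof has no cases, and it gives the sharper bound $\exp\big(\mathcal{O}\big(d^{1/3}+(nq^d)^{1/3}d^{-1/9}\big)\big)\log n$ for every leg length $d$.

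\textbf{Keywords:} Trace reconstruction, Spider graphs, Mean-based algorithms
\end{abstract}

\section{Introduction}

In the \emph{string trace reconstruction problem} for the deletion channel, studied by Batu, Kannan, Khanna, and McGregor \cite{BKKM}, an unknown string of $n$ bits must be recovered from independent \emph{traces}. A trace is what remains after each bit is deleted independently with probability $q$. De, O'Donnell, and Servedio \cite{DOS} and Nazarov and Peres \cite{NP} showed that $\exp(\mathcal{O}(n^{1/3}))$ traces are enough. They also showed that this is optimal for \emph{mean-based} algorithms, which see only the average value at each position of the traces. Using statistics of several bits, Chase \cite{Chase} lowered the bound to $\exp(\tilde{\mathcal{O}}(n^{1/5}))$, and Burudgunte, Valiant, and Wang \cite{BVW} recently made it quasipolynomial.

Davies, R\'acz, and Rashtchian \cite{DRR} extended the problem to trees. One of their two main examples is the \emph{$(n,d)$-spider}, in which $n/d$ paths of $d$ labeled nodes hang from a common root. For $d\ge\log_{1/q}(n)$ a leg rarely vanishes, and they showed that $\exp(\mathcal{O}(d^{1/3}))$ traces suffice by treating each leg as a string. Shorter legs vanish more often, which displaces the legs to their right. For $d\le\log_{1/q}(n)$ and $q<0.7$, they obtained the bound $\exp(\mathcal{O}(d(nq^d)^{1/3}))$. Sun and Yue \cite{SY} then gave a bound for all $q$, and our purpose is to prove their theorem more simply. Here \emph{with high probability} means with probability $1-\mathcal{O}(1/n)$.

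\begin{theorem}[{\cite[Theorem 1.1]{SY}}]\label{main}
For each $q\in(0,1)$ there is a constant $C>0$ such that, whenever $d\le\log_{1/q}(n)$, an $(n,d)$-spider can be reconstructed with high probability from
\[\exp\left(C\cdot\frac{(nq^d)^{1/3}}{d^{1/3}}(\log n)^{2/3}\right)\]
traces.
\end{theorem}

Our argument yields the following stronger statement at no extra cost.

\begin{theorem}\label{strong}
For each $q\in(0,1)$ there is a constant $C>0$ such that, for all $n\ge2$ and all $d\mid n$, an $(n,d)$-spider can be reconstructed with probability at least $1-1/n$ from $e^{CR}\log n$ traces, where
\[R:=d^{1/3}+\frac{(nq^d)^{1/3}}{d^{1/9}}.\]
\end{theorem}

The proof in \cite{SY} sets up a bivariate generating function, bounds bivariate Littlewood polynomials from below on a product of arcs, estimates a change of variables in each coordinate, and runs a tournament among the candidate spiders. We use a single one-variable estimate, Lemma~\ref{key}, and output the candidate whose mean trace is nearest to the observed one. The only facts we quote are Jensen's formula and Hoeffding's inequality.

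The new proof also covers the whole stated range of $d$. The calculation in the arXiv version of \cite{SY} discards a factor $n^3$ and takes the number of arcs to be $(nq^d/(d\log n))^{1/3}$. Both steps require $nq^d=\Omega(d\log n)$. At $d=\log_{1/q}(n)$, however, Theorem~\ref{main} allows only $\exp(\mathcal{O}((\log n)^{1/3}))$ traces, so no power of $n$ may be lost. For $d\ge\log_{1/q}(n)$, Theorem~\ref{strong} recovers the bound $\exp(\mathcal{O}(d^{1/3}))$. It therefore unifies the two regimes, as asked in \cite[Section 1.2.3]{DRR}.

Several ingredients are borrowed. Studying mean traces through polynomials near the point $1$ is the method of \cite{DOS,NP}, and Lemma~\ref{mean} is the coefficient form of \cite[Lemma 2.4]{SY}. De et al.\ \cite[Section 5.1]{DOS} avoid the subarc theorem of Borwein and Erd\'elyi \cite{BE} by averaging the logarithm of a polynomial over a curve in the unit disk. We do the same, using the curve $(z+z^2)/2$ of Borwein, Erd\'elyi, and K\'os \cite{BEK}. Zhong and Zhang \cite[Lemmas 2.3 and 4.1]{ZZ} apply a one-variable bound to each coordinate in turn in their work on matrices. These arguments start from the \emph{first} nonzero coefficient of a polynomial. What we add is to start from the \emph{last} one, which removes all polynomial losses and lets one lemma serve for both deletion rates, $q$ and $q^d$.

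\section{Preliminaries}

\subsection{Rooted spiders}

\begin{definition}
For $d\mid n$, an \emph{$(n,d)$-spider} is a tree formed by attaching $n/d$ paths of $d$ nodes, called \emph{legs} and ordered from left to right, to an unlabeled root. Every node other than the root carries a label in $\{0,1\}$.
\end{definition}

We identify a spider with its matrix of labels $a=(a_{i,j})$, where $0\le i<n/d$ and $0\le j<d$. Row $i$ lists the labels of leg $i$, starting next to the root. For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry.

\subsection{Deletion channel for spiders}

The channel deletes the labeled nodes independently, each with probability $q$. In every leg the survivors close up toward the root. Legs with no survivor vanish, and the other legs close up toward the left. As in \cite{SY}, we fill all vacated positions with $0$ and call the resulting $(n/d)\times d$ matrix $b$ a \emph{trace}. An algorithm can do this padding itself, so our bounds also hold for unpadded traces.

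\subsection{Mean traces of spiders}

The \emph{mean trace} of $a$ is the matrix $\mu(a):=\mathbb{E}[b]$. It is described by one linear map, which acts on the rows and then on the columns.

\begin{definition}
For $\delta\in(0,1)$ and a finite real vector $x=(x_0,x_1,\dots)$, let $B_\delta x$ be the vector of the same length with entries
\[(B_\delta x)_j=\sum_{i\ge j}\binom{i}{j}(1-\delta)^j\delta^{i-j}x_i.\]
\end{definition}

\begin{lemma}\label{mean}
Let $c(a)$ be the matrix obtained by applying $(1-q)B_q$ to each row of a spider $a$. Then $c(a)$ has entries in $[0,1]$, and $\mu(a)$ is obtained by applying $B_{q^d}$ to each column of $c(a)$.
\end{lemma}

\begin{proof}
Node $j$ of a leg moves to position $j'$ of that leg exactly when it survives along with precisely $j'$ of the $j$ nodes above it. Hence $c(a)_{i,j'}$ is the probability that leg $i$ survives and has a $1$ in position $j'$. This leg becomes leg $i'$ of the trace exactly when precisely $i'$ of the $i$ legs to its left survive. Those legs survive with probability $1-q^d$ each, independently of one another and of leg $i$. Summing over $i$ gives
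\[\mu(a)_{i',j'}=\sum_{i\ge i'}\binom{i}{i'}(1-q^d)^{i'}q^{d(i-i')}\,c(a)_{i,j'}.\qedhere\]
\end{proof}

\section{Proof of main result}

\subsection{Overview of the algorithm}\label{algorithm}

Given $T$ traces, we compute their average $\bar b$ and output a spider $a$ that minimizes $\|\mu(a)-\bar b\|_\infty$.

Suppose that the mean traces of any two distinct spiders are at distance at least $\eta$ in this norm. Then the output is correct whenever every entry of $\bar b$ differs from its expectation by less than $\eta/2$. By Hoeffding's inequality \cite{Hoeffding}, an average of $T$ independent bits misses its expectation by $\eta/2$ or more with probability at most $2e^{-T\eta^2/2}$. There are $n$ entries, so the algorithm fails with probability at most $1/n$ once
\begin{equation}\label{T}
T\ge 2\eta^{-2}\log(2n^2).
\end{equation}
It remains to find a good value of $\eta$.

\subsection{Reversed polynomials}

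We need the following standard consequence of Jensen's formula: every polynomial $P$ with $P(0)\ne0$ satisfies
\begin{equation}\label{jensen}
\log|P(0)|\le\frac12\int_{-1}^{1}\log|P(e^{\pi\mathrm{i}t})|\,dt.
\end{equation}

\begin{lemma}\label{key}
Let $x$ be a nonzero vector with entries in $[-1,1]$, and let $x_k$ be its last nonzero entry. For every $\delta\in(0,1)$ and every real $L\ge1$,
\[\|B_\delta x\|_\infty\ge|x_k|^L\exp\left(-2L-\frac{13\,k\delta}{(1-\delta)^2L^2}\right).\]
\end{lemma}

\begin{proof}
Write $y=B_\delta x$ and $\kappa=k\delta/(1-\delta)^2$, and note that $y_k=(1-\delta)^kx_k\ne0$. Consider the reversed polynomial $g(u)=\sum_{i=0}^kx_iu^{k-i}$, for which $g(0)=x_k$. Given $|u|\le1$, define $v$ by $\delta u+(1-\delta)v=1$. The binomial theorem gives
\[g(u)=\sum_{i=0}^kx_iu^{k-i}\big(\delta u+(1-\delta)v\big)^i=\sum_{j=0}^ky_jv^ju^{k-j}.\]
Since
\[|v|^2=\frac{|1-\delta u|^2}{(1-\delta)^2}\le1+\frac{2\delta(1-\re u)}{(1-\delta)^2},\]
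we have $|v|^j\le e^{\kappa(1-\re u)}$ for $0\le j\le k$. Bounding the expansions of $g$ in terms of $x$ and of $y$ by geometric series, we get
\begin{equation}\label{two}
(1-|u|)\,|g(u)|\le\min\big\{1,\ \|y\|_\infty\,e^{\kappa(1-\re u)}\big\}.
\end{equation}

Now take $u=(z+z^2)/2$, where $z=e^{\pi\mathrm{i}t}$ and $|t|\le1$. Then $|u|=\cos(\pi t/2)$. The concavity of sine on $[0,\pi/4]$ and the inequality $1-\cos\theta\le\theta^2/2$ give
\[1-|u|=2\sin^2\frac{\pi t}{4}\ge t^2\qquad\text{and}\qquad 1-\re u\le\frac{(\pi t)^2+(2\pi t)^2}{4}\le13t^2.\]
Apply \eqref{jensen} to $P(z)=g\big((z+z^2)/2\big)$, using the second bound in \eqref{two} for $|t|\le1/L$ and the first bound elsewhere. This yields
\[\log|x_k|\le\frac12\int_{-1}^1\log\frac1{t^2}\,dt+\frac1L\left(\log\|y\|_\infty+\frac{13\kappa}{L^2}\right).\]
The first term on the right equals $2$, and the lemma follows by rearranging.
\end{proof}

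\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{strong}]
Let $a$ and $a'$ be distinct spiders, and let $k$ be the last row in which they differ. By Lemma~\ref{mean}, the matrix $\Delta=c(a)-c(a')$ has entries in $[-1,1]$. Its rows after row $k$ are zero. The positive constants $C_1,C_2$ below depend only on $q$.

\emph{Along the leg.} Apply Lemma~\ref{key} to row $k$ of $a-a'$, whose last nonzero entry is $\pm1$, with $\delta=q$ and $L=d^{1/3}$. We obtain a column index $J$ with
\[|\Delta_{k,J}|\ge(1-q)\exp\left(-2d^{1/3}-\frac{13\,d^{1/3}}{(1-q)^2}\right)\ge\exp(-C_1d^{1/3}).\]

\emph{Across the legs.} Apply Lemma~\ref{key} to column $J$ of $\Delta$, whose last nonzero entry is $\Delta_{k,J}$, with $\delta=q^d\le q$ and
\[L=R/d^{1/3}=1+(nq^d)^{1/3}d^{-4/9}.\]
By Lemma~\ref{mean}, the map $B_{q^d}$ sends this column to column $J$ of $\mu(a)-\mu(a')$. We have $L\le R$, and $k<n/d$ gives $kq^d/L^2\le(nq^d)^{1/3}d^{-1/9}\le R$. Therefore
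\[\|\mu(a)-\mu(a')\|_\infty\ge\exp\left(-C_1R-2R-\frac{13R}{(1-q)^2}\right)=e^{-C_2R}.\]
So we may take $\eta=e^{-C_2R}$ in \eqref{T}. As $R\ge1$ and $n\ge2$, the number of traces needed is at most $e^{CR}\log n$ for some $C$ depending only on $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $d\le\log_{1/q}(n)$, then $nq^d\ge1$ and $1\le d=\mathcal{O}(\log n)$. With implied constants depending only on $q$, the logarithm of the bound in Theorem~\ref{strong} is therefore
\[CR+\log\log n=\mathcal{O}\big((nq^d\log n)^{1/3}\big)=\mathcal{O}\left(\frac{(nq^d)^{1/3}}{d^{1/3}}(\log n)^{2/3}\right).\qedhere\]
\end{proof}

\section{Conclusion}

On average, the deletion channel for spiders acts by a binomial transform of rate $q$ along the legs, followed by one of rate $q^d$ across them. A single lower bound for this transform proves the theorem of Sun and Yue throughout its range and extends it to all leg lengths.

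At $d=1$ and $d=n$ the spider is a string, and Theorem~\ref{strong} gives $\exp(\mathcal{O}(n^{1/3}))$, which is optimal for mean-based algorithms \cite{DOS,NP}. It is not optimal among all algorithms \cite{BVW}. We do not know whether the term $(nq^d)^{1/3}d^{-1/9}$ can be lowered to $(nq^d/d)^{1/3}$ for mean-based algorithms.

\end{document}
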